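\documentclass[pre,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Minimum attack of random $K$-core with $K$ proportional to a large degree:\\ Cube-root law and spin glass correction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How many vertices must be deleted from a random graph to make its $K$-core collapse? We answer this question to three orders for regular random and Erd\H{o}s--R\'enyi graphs of (mean) degree $D$, with $K=\lceil\kappa D\rceil$ and $0<\kappa<1$ fixed, when first the number of vertices and then $D$ tend to infinity. The minimum fraction is $(1-\kappa)-(3I^2/D)^{1/3}-(c+o(1))\sqrt{\ln D/D}$. Here $I$ is the Gaussian density at its $\kappa$-quantile, and the explicit, ensemble-dependent constant $c$ comes from a generalized random energy model. A linear-time algorithm attains the first two terms on these graphs, and in expectation on every $D$-regular graph of girth at least five. For each fixed $H$ we also find the first two terms of the ground-state energy of the $H$-layer cycle-tree packing model. One layer captures none of the cube-root term, two layers capture $69\%$, and the share tends to one as $H$ grows. On Erd\H{o}s--R\'enyi graphs with $\kappa\ge\kappa_*\approx0.488$, polynomial-time algorithms come arbitrarily close to the third coefficient as well.
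\\
Key words: $K$-core collapse, minimum contagious set, cycle-tree packing, generalized random energy model, random graph
\end{abstract}

\maketitle

\section{Introduction}

Repeatedly pruning the vertices that have fewer than $K$ neighbors reduces a graph to its $K$-core. The minimum attack problem asks for the fewest initial deletions after which this pruning consumes the whole graph. On a $D$-regular graph it is the same as finding a smallest contagious set for bootstrap percolation with threshold $D-K+1$.

On random graphs the problem has mostly been studied by the cavity method, with the pruning time of each vertex as a spin~\cite{Altarelli,GS}, and by greedy algorithms~\cite{SPZ}. Zhou~\cite{Zhou} replaced the time variable by a static packing of cycle-trees and derived an effective message-passing algorithm from it. He observed that the packing constraint is too strict and proposed to allow several types of occupied vertices. The resulting multi-layer model was studied in Ref.~\cite{ZZ}. For $K\ge3$ the reported algorithmic results stay visibly above the cavity predictions. This leaves three questions: what the true minimum is, how closely an efficient algorithm can approach it, and how much a static model with few layers loses.

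Rigorous results on the optimum mainly concern the two ends of the range of $K$, namely decycling ($K=2$)~\cite{BWZ} and bootstrap percolation with a fixed threshold~\cite{CFKR,FKR,AK}. In between lies the regime $K\approx\kappa D$, which includes majority dynamics. There the theorem of Alon, Kahn and Seymour~\cite{AKS} gives an attack of relative size $1-K/(D+1)$ on every $D$-regular graph, and expansion shows that $1-\kappa$ is the correct leading order on random graphs. But a uniformly random attack has the same leading order (see Refs.~\cite{BP,HJK} for random seeds). All the benefit of optimization lies in the corrections, which to our knowledge have not been determined.

In the present work we determine the next two terms in this regime, for fixed $\kappa$ and large $D$. The first has order $D^{-1/3}$. It is the same in the two standard random graph ensembles, and a simple local algorithm attains it. We compute exactly how much of it survives in the cycle-tree model with $H$ layers. The next term has order $\sqrt{\ln D/D}$, and its coefficient is the ground-state energy of a spin glass.

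Several ideas come from elsewhere. Our local algorithm is in the spirit of Shearer's algorithm for cuts in triangle-free graphs~\cite{Shearer}. The concave-majorant form of the third term is that of the generalized random energy model~\cite{Derrida,BK}, whose greedy value was identified in Ref.~\cite{ABM}. Comparing the two ensembles by moving few edges follows Ref.~\cite{DMS}. Our existence proof uses planting and concentration, as in Refs.~\cite{Frieze,ACO}, together with a fractional-moment bound familiar from channel resolvability~\cite{Hayashi}.

\section{Minimum attack set}
\label{sec:min}

Let $G$ have vertex set $V$ of size $N$ and adjacency matrix $A$. We write $d_T(u)$ for the number of neighbors of $u$ in $T$, and $e(S,T)=\sum_{u\in S}d_T(u)$. A set $\Gamma$ is an \emph{attack set} if $G-\Gamma$ has an empty $K$-core. Equivalently, $V\setminus\Gamma$ can be ordered so that each vertex has fewer than $K$ later neighbors. Let $\rho(G)$ be the minimum of $|\Gamma|/N$.

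We consider uniformly random $D$-regular (RR) graphs and Erd\H{o}s--R\'enyi (ER) graphs with edge probability $D/N$. In both cases we put $p=D/N$. Throughout, $\kappa\in(0,1)$ is fixed and $K=\lceil\kappa D\rceil$, so that ``fewer than $K$'' means ``fewer than $\kappa D$''.

We let $N\to\infty$ first and then $D\to\infty$. Thus $X=Y+o(a_D)$ means that for every $\epsilon>0$ and every sufficiently large $D$, we have $|X-Y|\le\epsilon a_D$ with probability tending to one as $N\to\infty$ (whp). The symbol $O(\cdot)$ is read in the same way, with a constant that does not depend on $D$. We ignore roundings that affect a number of vertices bounded in $N$.

Let $Z$ and $Z_q$ be standard Gaussians with correlation $q$. Define $z$ by $\Prob(Z>z)=\kappa$, and put
\[
I=\frac{e^{-z^2/2}}{\sqrt{2\pi}},\qquad x_0=\Bigl(\frac{3I^2}{D}\Bigr)^{1/3},\qquad f(y)=(y-z)_+-\chi y,
\]
where $\chi=0$ for ER graphs and $\chi=\kappa$ for RR graphs. Let
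\begin{equation}
\xi(q)=\operatorname{Cov}\bigl(f(Z),f(Z_q)\bigr)=\int_0^q\bigl[\Prob(Z>z,\,Z_r>z)-\chi^2\bigr]\,dr .
\label{eq:xi}
\end{equation}
Put $\Xi(s)=\xi\bigl(1-(1-s)^3\bigr)$, let $\widehat\Xi$ be its least concave majorant on $[0,1]$, and define
\[
\gamma=\int_0^1\sqrt{\widehat\Xi'(s)}\;ds>0 .
\]

\begin{theorem}
\label{thm:main}
For fixed $\kappa\in(0,1)$ and $K=\lceil\kappa D\rceil$, RR and ER graphs satisfy
\[
\rho(G)=1-\kappa-\Bigl(\frac{3I^2}{D}\Bigr)^{1/3}-\Bigl(\frac{2\sqrt2}{3}\,\gamma+o(1)\Bigr)\sqrt{\frac{\ln D}{D}} .
\]
\end{theorem}

For example, the smallest set that activates an RR graph under the strict majority rule has relative size $\frac12-(3/2\pi D)^{1/3}-\Theta(\sqrt{\ln D/D})$.

The following picture guides the proofs. A set of just under $\kappa N$ vertices has no $K$-core; call it the \emph{bulk}. To spare $xN$ further vertices, we must make them leave first, one after another; call them the \emph{fuse}. The fuse vertex at relative position $s\in[0,1]$ has about $Dx(1-s)$ later neighbors in the fuse, so its degree into the bulk must be below average by this amount. Give it the weight $1-s$, and choose as the bulk the vertices with the least total weight in their neighborhoods. This total fluctuates on the scale $\sigma=\sqrt{Dx/3}$, and the choice lowers the degree of the fuse vertex by $D(1-s)I/\sigma$. The two amounts balance when $x\sigma=I$, that is, at $x=x_0$. The third term is the gain from also optimizing the fuse.

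\section{Cycle-tree packing model}
\label{sec:model}

An \emph{$H$-layer packing} divides $V$ into a set of empty vertices and occupied layers $U_1,\dots,U_H$, and places arrows on edges according to three rules.
\begin{enumerate}
\item Each occupied vertex points to at most one neighbor, which lies in its own layer, and no two vertices point to each other.
\item If an occupied vertex points to nobody, all its neighbors in its own layer point to it.
\item Each occupied vertex has fewer than $K$ neighbors that lie in its own or a higher layer and do not point to it.
\end{enumerate}
Let $\rho_H(G)$ be the least possible fraction of empty vertices. For $H=1$ this is the ground-state energy density of the model of Ref.~\cite{Zhou}. For $H\ge2$ it is that of the model of Ref.~\cite{ZZ}, without the additional rule there that prevents vertices from sitting unnecessarily high. Our lower bounds hold with that rule too.

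Let $\rho_H^{\rm dyn}(G)$ be the least relative size of an attack after which $H$ parallel pruning rounds empty the graph. This is the finite-time problem of Refs.~\cite{Altarelli,GS}. We have
\begin{equation}
\rho_H(G)\le\rho_H^{\rm dyn}(G).
\label{eq:dyn}
\end{equation}
Indeed, take the rounds as layers. Orient each tree component of a layer toward a root. In every other component, orient a spanning unicyclic subgraph toward and around its cycle.

Put $c_1=0$, and for $H\ge2$ let
\begin{equation}
\frac1{c_H}=\min_{0=t_0\le t_1\le\dots\le t_{H-1}=1}\ \sum_{h=1}^{H-1}(t_h-t_{h-1})(1-t_{h-1})^2 .
\label{eq:stair}
\end{equation}
The sum is at least $\int_0^1(1-s)^2ds=1/3$, so $c_H\le3$. Splitting off the first step gives $1/c_{H+1}=\min_{0\le u\le1}(1-u+u^3/c_H)$. Hence
\[
c_{H+1}=\bigl(1-2\sqrt{c_H/27}\,\bigr)^{-1},
\]
and $c_H$ increases to $c_\infty=3$.

\begin{theorem}
\label{thm:layers}
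Fix $\kappa\in(0,1)$ and $H\ge1$. On RR and ER graphs, both $\rho_H(G)$ and $\rho_H^{\rm dyn}(G)$ equal
\begin{equation}
1-\kappa-\Bigl(\frac{c_HI^2}{D}\Bigr)^{1/3}+O\Bigl(\sqrt{\frac{\ln D}{D}}\Bigr).
\label{eq:two}
\end{equation}
\end{theorem}

The share of the cube-root term captured by $H$ layers is $(c_H/3)^{1/3}$. For $H=1,2,3,4$ it is $0$, $0.693$, $0.815$ and $0.868$. This agrees with the numerical observation of Ref.~\cite{ZZ} that the second layer brings the largest improvement.

\section{Fuse guided attack}
\label{sec:alg}

Fix $H\in\{2,3,\dots,\infty\}$. For $H=\infty$ let $\omega(s)=1-s$. For finite $H$ let $\omega(s)=1-t_{h-1}$ on $[t_{h-1},t_h)$, where the $t_h$ attain the minimum in Eq.~(\ref{eq:stair}). In both cases $\int_0^1\omega^2=1/c_H$. In this section put
\[
x=(c_HI^2/D)^{1/3},\qquad \sigma=\sqrt{Dx/c_H}=I/x,\qquad \mu=4\sqrt{\ln D/D}.
\]
The algorithm has three steps and uses a threshold $\theta$ specified below.
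\begin{enumerate}
\item Give each vertex an independent uniform label $\tau_v\in[0,1]$. The fuse consists of the vertices with $\tau_v<x$. Put $w_v=\omega(\tau_v/x)$ on the fuse and $w_v=0$ elsewhere.
\item Compute the scores $s_v=\sum_uA_{uv}w_u+D^{-1/12}\sigma Z^{(v)}$, with independent standard Gaussians $Z^{(v)}$. Mark the fuse and all vertices with $s_v\le\theta$.
\item Attack all unmarked vertices, and every marked vertex $u$ that has at least $K$ marked neighbors of weight at most $w_u$.
\end{enumerate}
The running time is linear in the size of the graph. The remaining vertices can be pruned in order of decreasing weight. For finite $H$ there are at most $H$ distinct weights, so $H$ rounds suffice. For $H=1$ we use zero weights, mark each vertex independently with probability $\kappa-\mu$, and apply step 3.

\begin{theorem}
\label{thm:alg}
Fix $\kappa\in(0,1)$ and $H\in\{1,2,\dots,\infty\}$. On every $D$-regular graph of girth at least five, the expected relative size of this attack is given by Eq.~(\ref{eq:two}). On RR and ER graphs the same estimate holds whp.
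\end{theorem}

\begin{proof}
The case $H=1$ follows from Chernoff's bound. Let $H\ge2$, and let $G$ be $D$-regular with girth at least five. Let $s'$ be distributed as the score of a vertex with $D-1$ neighbors, and define $\theta$ by $(1-x)\Prob(s'\le\theta)=\kappa-\mu$.

We first estimate the density of $s'$. The sum of $D-1$ weights has variance $\sigma^2(1+O(x))$. By the Berry--Esseen theorem its distribution function is within $O(1/\sigma)$ of the corresponding Gaussian one. The derivative of the density of the added noise has $L^1$ norm $O(D^{1/12}/\sigma)$. So the density of $s'$ is within $O(D^{1/12}/\sigma^2)=O(D^{-7/12})$ of a Gaussian density of variance $\sigma^2(1+O(D^{-1/6}))$. In standard units $\theta$ equals $-z+O(x)$. Therefore the density of $s'$ is $O(x)$ everywhere, and on $[\theta-1,\theta]$ it equals
\[
(I/\sigma)\bigl(1+O(D^{-1/6})\bigr)+O(D^{-7/12})=x+O(D^{-1/2}).
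\]
A $D$-th neighbor raises the score by at most $1$, and only with probability $x$. So a vertex is marked with probability $x+\kappa-\mu-O(x^2)$.

Now condition on the label of a vertex $u$. A neighbor lies in the fuse and has weight at most $w_u$ with probability exactly $xw_u$. Thus it is marked and has weight at most $w_u$ with probability
\[
xw_u+(1-x)\Prob(s'\le\theta-w_u)=\kappa-\mu+O(D^{-1/2}).
\]
The girth condition makes these events independent for the different neighbors. By Chernoff's bound, $K$ or more of them occur with probability at most $1/D$. This proves the first statement.

The outcome at a vertex depends only on its neighborhood of radius two. In an RR graph all but $o(N)$ of these neighborhoods are trees. In an ER graph they converge to a Galton--Watson tree with Poisson$(D)$ offspring, and the calculation is unchanged if both $D$ and $D-1$ are replaced by Poisson numbers of neighbors. In both ensembles the outcomes at two random vertices are asymptotically independent, so Chebyshev's inequality completes the proof.
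\end{proof}

An RR graph has girth at least five with probability bounded away from zero as $N\to\infty$~\cite{Wormald}. Theorems~\ref{thm:main} and~\ref{thm:alg} therefore also solve an extremal problem to second order:
\[
\sup\bigl\{\rho(G):\ G\text{ is $D$-regular with girth at least }5\bigr\}=1-\kappa-x_0+O\bigl(\sqrt{\ln D/D}\bigr).
\]

The algorithm above picks its fuse at random. For a range of $\kappa$, a greedy choice reaches the third term on ER graphs.

\begin{theorem}
\label{thm:poly}
Suppose that $3I^2\le2\kappa^2$, that is, $\kappa\ge\kappa_*\approx0.488$. For every $\epsilon>0$ and every sufficiently large $D$, a randomized polynomial-time algorithm whp finds an attack set of an ER graph of relative size at most $\rho(G)+\epsilon\sqrt{\ln D/D}$.
\end{theorem}

Theorem~\ref{thm:layers} is proved in Sec.~\ref{sec:deficit}, and Theorems~\ref{thm:main} and~\ref{thm:poly} in Secs.~\ref{sec:grem} and~\ref{sec:finish}.

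\section{Degree deficit of a small set}
\label{sec:deficit}

We now compute how far the degrees of a fuse can be lowered by any choice of bulk. Put
\[
\delta=D^{-1/3},\qquad\eta=\sqrt{\delta\ln D},\qquad\sigma(w)=\Bigl(p\sum_uw_u^2\Bigr)^{1/2}.
\]
Note that $\eta^2\ll\sqrt\delta\ll\eta$ and $x_0<0.8\,\delta$. A set is \emph{small} if it has at most $\delta N$ vertices. A \emph{weighted set} is a small set $S$ together with $w\in[-2,2]^S$.

Rounding the weights to multiples of $D^{-2}$ leaves only $e^{O(\eta^2N)}$ weighted sets. It changes $\sigma(w)$ by $O(1/D)$ and the edge sums below by $O(N/D)$. Union bounds are always taken over the rounded weights.

We use three standard tools.

\emph{(G) Gaussian approximation.} Let $X$ be a sum of independent centered variables bounded by a constant, with total variance $s^2$. Then $|\E h(X)-\E h(sZ)|=O(1)$, uniformly over $1$-Lipschitz functions $h$~\cite{CGS}.

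\emph{(U) Union bound.} Let $\|X\|_*=\inf\{a>0:\E e^{|X|/a}\le2\}$. Consider $e^{O(\eta^2N)}$ sums, each of $n\le N$ independent centered variables of norm at most $a$, where $n$ and $a$ may depend on the sum. By Bernstein's inequality~\cite{Vershynin}, whp every sum is $O(a\eta\sqrt{nN}+a\eta^2N)$. If $a=O(1)$, then for small $\lambda$
\begin{equation}
\ln\E e^{\lambda X}=\tfrac12\lambda^2\,\E X^2+O(|\lambda|^3).
\label{eq:mgf}
\end{equation}
If in addition the variances are at most a constant $\nu^2$, the choice $\lambda=\pm\eta/\nu$ shows that for large $D$, whp every sum is at most $C\nu\eta N$ in absolute value. Here $C$ depends only on the constant in $e^{O(\eta^2N)}$.

\emph{(C) Configuration model.} We generate an RR graph by listing its $DN$ half-edges in random order and pairing consecutive ones. The result is simple with probability bounded away from zero as $N\to\infty$, so statements that hold whp carry over~\cite{Wormald}. Suppose that the half-edges carry types from a set whose size does not depend on $N$. The list of types is then an i.i.d.\ sequence conditioned on having exactly its expected type counts, an event of probability at least a negative power of $N$. So for exponentially small probability bounds we may treat the half-edges in the list as independent and uniform.

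\begin{lemma}
\label{lem:mix}
There is a constant $C_0$ such that whp, in both ensembles:
\begin{itemize}
\item[(a)] $|e(T,T)-p|T|^2|\le C_0\sqrt D\,|T|$ for every $T\subseteq V$;
\item[(b)] $\bigl|\sum_{u\in S}w_u(d_T(u)-p|T|)\bigr|\le C_0N\bigl(\eta\sqrt\delta\,\sigma(w)+1\bigr)$ for every weighted set $(S,w)$ and every small set $T$.
\end{itemize}
The bound in (b) is always $O(N\sqrt{\ln D})$.
\end{lemma}

\begin{proof}
For RR graphs, (a) follows from Friedman's theorem that whp all nontrivial eigenvalues are at most $2\sqrt{D-1}+o(1)$ in absolute value~\cite{Friedman}. For ER graphs and $|T|=yN$, Chernoff's bound makes the failure probability at most
\[
2\exp\bigl\{-cC_0\sqrt D\,|T|\ln\bigl(1+C_0/(y\sqrt D)\bigr)\bigr\}
\]
with an absolute constant $c>0$. For large $C_0$ and $D$ this is at most $(y/e)^{2|T|}$, as one sees by separating $y\ge C_0/\sqrt D$ from $y<C_0/\sqrt D$. There are at most $(e/y)^{|T|}$ sets of that size, so (a) follows.

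In (b), the sum $\sum_uw_ud_T(u)$ has bounded contributions from the edges. They are independent in the ER case and may be treated as independent in the RR case by (C). The total variance is $O(\sigma(w)^2\delta N)$. Bernstein's inequality and a union bound over $e^{O(\eta^2N)}$ choices give the claim. The last statement holds because $\sigma(w)\le2/\delta$.
\end{proof}

Fix a number $\kappa'=\kappa+O(D^{-1/2})$. A \emph{fractional bulk} for $S$ is a vector $g\in[0,1]^{V\setminus S}$ with $\sum_vg_v=\kappa'N$. Write $d_g(u)=\sum_vA_{uv}g_v$. The largest weighted deficit of $S$ is
\[
\mathcal D_S(w)=\max_g\ \sum_{u\in S}w_u\bigl(\kappa'D-d_g(u)\bigr).
\]
We express it through an ER graph $G^0$ with adjacency matrix $A^0$. In the ER case $G^0=G$; in the RR case $G^0$ will be coupled to $G$. For $v\notin S$ and $w\ne0$ put
\[
Y_v(w)=\sum_{u\in S}w_u(p-A^0_{uv}),\qquad
F_S(w)=\frac1N\sum_{v\notin S}\Bigl[f\Bigl(\frac{Y_v(w)}{\sigma(w)}\Bigr)-\E f\Bigl(\frac{Y_v(w)}{\sigma(w)}\Bigr)\Bigr].
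\]
For fixed $(S,w)$ the $Y_v(w)$ are i.i.d. For bounded weights they satisfy $\|Y_v(w)\|_*=O(\sigma(w)+1)$.

\begin{lemma}
\label{lem:deficit}
Whp the following hold uniformly over small sets $S$ and $w,w'\in[-2,2]^S$ with $\sigma(w)=\sigma(w')=\sigma>0$:
\begin{align}
\mathcal D_S(w)&=N\sigma\bigl[I+F_S(w)+O(\sqrt\delta+1/\sigma)\bigr],\label{eq:D}\\
F_S(w)&=O(\eta+1/\sigma),\label{eq:Fsize}\\
F_S(w)-F_S(w')&=O\bigl(\eta\,\sigma(w-w')/\sigma+1/\sigma\bigr).\label{eq:Flip}
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi(w,\theta)$ be $\sum_{v\notin S}(Y_v(w)-\theta)_+$ minus its mean. Passing from $(w,\theta)$ to $(w',\theta')$ changes a summand by at most $|Y_v(w-w')|+|\theta-\theta'|$. Round $\theta$ and $\theta'$ like the weights. Then (U) gives
\begin{equation}
\Psi(w,\theta)-\Psi(w',\theta')=O\bigl(N[\eta\,\sigma(w-w')+\eta|\theta-\theta'|+1]\bigr)
\label{eq:Psi}
\end{equation}
for all small $S$, all $w,w'\in[-2,2]^S$ and $|\theta|,|\theta'|\le D$. We have $\Psi(0,\theta)=0$ and
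\[
\sum_vY_v(w)=\Psi(w,0)-\Psi(-w,0),\qquad N\sigma F_S(w)=\Psi(w,\sigma z)-\chi\sum_vY_v(w).
\]
This proves Eqs.~(\ref{eq:Fsize}) and~(\ref{eq:Flip}). It also gives $\sum_vY_v=O(N(\eta\sigma+1))$ and $\sum_v|Y_v|=O(N(\sigma+1))$.

We claim that
\begin{equation}
\max_g\sum_vg_vY_v=N\sigma I+\Psi(w,\sigma z)+O\bigl(N(\eta^2\sigma+1)\bigr).
\label{eq:maxg}
\end{equation}
For $\sigma\le1$ every term is $O(N)$, so let $\sigma>1$. The left side equals $\min_\theta[\sum_v(Y_v-\theta)_++\kappa'N\theta]$. The minimum is attained at the $\lceil\kappa'N\rceil$-th largest $Y_v$, which is $O(\sigma)$ by the bound on $\sum_v|Y_v|$. For $\theta=\sigma t$ with $t$ bounded, (G) shows that the bracket equals
\[
N\sigma\,\iota(t)+\Psi(w,\sigma t)+O(N(\delta\sigma+1)),\qquad\text{where }\iota(t)=\E(Z-t)_++\kappa t .
\]
On bounded intervals $\iota(t)\ge I+c(t-z)^2$ for some $c>0$, and $\iota(z)=I$. By Eq.~(\ref{eq:Psi}), moving $t$ away from $z$ changes $\Psi$ by $O(N\eta\sigma|t-z|+N)$. Minimizing over $t$ proves Eq.~(\ref{eq:maxg}). In the ER case its left side is $\mathcal D_S(w)$, so Eq.~(\ref{eq:D}) follows.

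For the RR case, assign each of $DN$ half-edges $h$ to an independent uniform vertex $\pi_0(h)$. Suppose that vertex $u$ receives $D+\zeta_u$ of them. Move the excess half-edges to the deficient vertices, obtaining an assignment $\pi$ with exactly $D$ at each vertex. Now pair the half-edges by an independent uniform matching. Under $\pi$ we get the configuration model $G$. Under $\pi_0$ we get $DN/2$ independent uniform edges, and these can be coupled to an ER graph $G^0$ from which they differ whp in $o(N)$ edges. By the law of large numbers, whp $\sum_u|\zeta_u|\le2\sqrt DN$, and the vertices with $|\zeta_u|>D^{3/5}$ contribute at most $N$ to this sum.

Condition on $\pi_0$ and $\pi$, and fix $w$ and $g\in\{0,1\}^V$. Up to $o(N)$, the quantity $w\cdot(A-A^0)g$ is the sum over ordered matched pairs $(h,h')$ of
\[
w_{\pi(h)}g_{\pi(h')}-w_{\pi_0(h)}g_{\pi_0(h')}.
\]
This term is at most $|w_{\pi(h)}-w_{\pi_0(h)}|+|w_{\pi(h)}|\mathbf 1\{h'\text{ was moved}\}$ in absolute value. For independent half-edges the total variance is therefore
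\[
O\Bigl(\sum_uw_u^2\bigl(|\zeta_u|+\sqrt D\bigr)\Bigr)=O\bigl(N(D^{-2/5}\sigma^2+1)\bigr).
\]
Apply (C), Bernstein's inequality and a union bound over the $e^{O(N)}$ pairs $(w,g)$. Writing out the mean, we obtain
\[
w\cdot(A-A^0)g=-\frac{(w\cdot\zeta)\sum_vg_v}{N}-\frac{(g\cdot\zeta)\sum_uw_u}{N}-\frac{(w\cdot\zeta)(g\cdot\zeta)}{DN}+O\bigl(N(D^{-1/5}\sigma+1)\bigr).
\]
By linearity this extends to all $g\in[0,1]^V$.

Now $|g\cdot\zeta|\le2\sqrt DN$ and $\sqrt D\sum_u|w_u|\le N\sqrt\delta\,\sigma$. Lemma~\ref{lem:mix}(b), applied to $G^0$ with $T=S$, gives $w\cdot\zeta=-\sum_{v\notin S}Y_v+O(N(\sqrt\delta\,\sigma+1))$. So for every fractional bulk,
\[
\sum_{u\in S}w_u\bigl(\kappa'D-d_g(u)\bigr)=\sum_vg_vY_v-\kappa\sum_vY_v+O\bigl(N(\sqrt\delta\,\sigma+1)\bigr).
\]
Together with Eq.~(\ref{eq:maxg}) this is Eq.~(\ref{eq:D}) with $\chi=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layers}]
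By Eq.~(\ref{eq:dyn}) and Theorem~\ref{thm:alg}, it remains to bound the number of occupied vertices of a packing from above. The top layer contains at most $|U_H|$ arrows, so $e(U_H,U_H)\le(\kappa D+1)|U_H|$. Lemma~\ref{lem:mix}(a) gives $|U_H|\le(\kappa+(C_0+1)/\sqrt D)N$. This settles $H=1$.

Let $H\ge2$ and $m=xN$, where $x=(c_HI^2/D)^{1/3}+C\sqrt{\ln D/D}$. Suppose that at least $(\kappa+x+(C_0+1)/\sqrt D)N$ vertices are occupied, and list them by increasing layer. Let $S$ consist of the first $m$ and $B$ of the next $\kappa N$. Then $S$ avoids the top layer.

For $u\in S$ let $S_u$ be the part of $S$ in the same layer as $u$ or higher, and put $w_u=|S_u|/m$ and $\sigma=\sigma(w)$. By Eq.~(\ref{eq:stair}), $\sigma^2\ge Dx/c_H$. The sum $d_B(u)+d_{S_u}(u)$ is at most $\kappa D$ plus the number of arrows into $u$, and there are at most $N$ arrows. Taking $\kappa'=\kappa$ and applying Lemma~\ref{lem:mix}(b) to each layer, we get
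\[
\mathcal D_S(w)\ge\sum_{u\in S}w_ud_{S_u}(u)-N=m\sigma^2-O(N\sqrt{\ln D}).
\]
Equations~(\ref{eq:D}) and~(\ref{eq:Fsize}) now give $x^{3/2}\sqrt{D/c_H}\le x\sigma\le I+O(\eta)$, with a constant independent of $C$. This is false when $C$ is large.
\end{proof}

\section{Spin glass of fuses}
\label{sec:grem}

Fix $m=xN$ with $x=(1+o(1))x_0$. From now on a \emph{fuse} is a sequence $S=(u_1,\dots,u_m)$ of distinct vertices with weights $w_{u_j}=1-j/m$. We write
\[
\sigma=\sigma(w),\qquad F(S)=F_S(w),\qquad\Lambda=x\ln(1/x).
\]
Then $\sigma^2=Dx/3+O(p)$ and $\Lambda=\Theta(\eta^2)$. This section concerns only the ER graph $G^0$.

\begin{proposition}
\label{prop:grem}
$\max_SF(S)=(\gamma+o(1))\sqrt{2\Lambda}$.
\end{proposition}

\begin{proof}
\emph{Step 1: discretization.} Cut the positions $1,\dots,m$ into $L$ consecutive blocks of equal size. Replace the weights in block $l$ by their root mean square $\omega_l$. This preserves $\sigma$, and by Eq.~(\ref{eq:Flip}) it changes every $F(S)$ by $O(\eta/L)$. The first $l$ blocks carry a share $q_l=1-(1-l/L)^3$ of $\sigma^2$, up to $O(1/m)$. Only the blocks as sets now matter, and the first $l$ of them can be chosen in at most
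\begin{equation}
(eL/x)^{lm/L}=\exp\bigl\{N\Lambda\,(l/L+o(1))\bigr\}
\label{eq:count}
\end{equation}
ways.

Next clip the values of $f$ to $[-M,M]$. Since $\|Y_v/\sigma\|_*=O(1)$, the variance of the removed part is at most $\nu_M^2$, where $\nu_M\to0$ as $M\to\infty$. By (U), clipping changes every $F(S)$ by $O(\nu_M\eta)$. For the rest of the proof $L$ and $M$ are fixed, and $f$, $F$ and $\xi(q)=\operatorname{Cov}(f(Z),f(Z_q))$ refer to the clipped function and the stepped weights. The Hermite expansion writes $\xi$ as a power series with nonnegative coefficients, so $\xi$ is convex and strictly increasing on $[0,1]$.

Let $\Xi_L$ be the piecewise linear function on $[0,L]$ with $\Xi_L(l)=\xi(q_l)$. Let $a_l$ be its increments, and let $b_1\ge\dots\ge b_L>0$ be the increments of its least concave majorant. The integers at which the two functions agree divide the blocks into \emph{stages}. Within a stage $b_l$ is constant and $\sum a_l=\sum b_l$.

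Put $\bar\gamma=\sum_l\sqrt{b_l/L}$. As $M\to\infty$ and then $L\to\infty$, the rescaled majorants converge uniformly to $\widehat\Xi$. Their derivatives then converge boundedly almost everywhere, so $\bar\gamma\to\gamma$. It therefore suffices to prove the proposition with $\bar\gamma$ in place of $\gamma$. Define $\lambda_l=\sqrt{2\Lambda/(Lb_l)}$. These numbers are nondecreasing, of order $\eta$, and satisfy
\begin{equation}
\sum_l\lambda_la_l=\sum_l\lambda_lb_l=\sum_l\frac{2\Lambda}{L\lambda_l}=\bar\gamma\sqrt{2\Lambda}.
\label{eq:lambda}
\end{equation}

\emph{Step 2: variances.} For a set $J$ of positions, let $r(J)$ be the share of $\sigma^2$ that it carries, and let $J_l$ be its part in the first $l$ blocks. Let $h_v(J)$ be the conditional mean of $f(Y_v/\sigma)$ given the edges from $v$ to $\{u_j:j\in J\}$. Its variance is the covariance of two copies of $f(Y_v/\sigma)$ that share these edges and are otherwise independent. Apply (G) to the shared sum and to the two independent sums. Since $f$ is bounded and Lipschitz,
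\begin{equation}
\Var h_v(J)=\xi(r(J))+o(1)\qquad\text{uniformly in }J.
\label{eq:var}
\end{equation}
Let $\Delta_{v,l}(J)=h_v(J_l)-h_v(J_{l-1})$, and write $\Delta_{v,l}$ when $J$ contains all positions. These are martingale differences in $l$, and $\Var\Delta_{v,l}=a_l+o(1)$. We have $F(S)=\sum_lF_l(S)$, where $F_l(S)=N^{-1}\sum_{v\notin S}\Delta_{v,l}$.

\emph{Step 3: upper bound.} The variable $\sum_{l\le k}\lambda_l\Delta_{v,l}$ depends only on the first $k$ blocks, and is defined for every $v$ outside them. It is bounded by $O(\eta)$. Sum it over these $v$, and use Eqs.~(\ref{eq:mgf}) and~(\ref{eq:count}) with the exponential Markov inequality. Omitting the vertices of the later blocks changes the sum by $O(m\eta)=o(N\Lambda)$. So whp, for all $S$ and $k$,
\[
\sum_{l\le k}\lambda_lF_l(S)\le\sum_{l\le k}\Bigl(\frac{\lambda_l^2a_l}{2}+\frac\Lambda L\Bigr)+o(\Lambda).
\]
Multiply by $1/\lambda_k-1/\lambda_{k+1}\ge0$, where $1/\lambda_{L+1}=0$, and sum over $k$. By Eq.~(\ref{eq:lambda}) the result is $F(S)\le(\bar\gamma+o(1))\sqrt{2\Lambda}$.

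\emph{Step 4: planting a good fuse.} Choose disjoint vertex sets $R_1,\dots,R_m$ of size $n=\lfloor1/(x\ln D)\rfloor$. Their union $R$ has at most $N/\ln D$ vertices. Consider only the $n^m$ fuses with $u_j\in R_j$ for every $j$. Let $F^\circ(S)$ be the part of $F(S)$ that comes from $v\notin R$. By (U), $F(S)=F^\circ(S)+o(\eta)$ uniformly. Put $W=\max_SF^\circ(S)$.

Let $P$ be the law of the edges between $R$ and $V\setminus R$. Fix $t\in(0,1)$. For a given fuse $S$ and a set $J$ of positions, put
\[
X_v(J)=(1+t)^{-1/2}\sum_l\lambda_l\Delta_{v,l}(J),\qquad\mathcal L_{S,J}=\prod_{v\notin R}\bigl(1+X_v(J)\bigr).
\]
Write $\mathcal L_S$ when $J$ contains all positions. The $X_v(J)$ are independent, centered and $O(\eta)$, so $Q_S=\mathcal L_SP$ is a probability measure. Let $Q$ be the average of the $Q_S$. By orthogonality of the $\Delta_{v,l}$ and Eq.~(\ref{eq:lambda}),
\begin{equation}
\E_QW\ge\E_{Q_S}F^\circ(S)=\bigl((1+t)^{-1/2}\bar\gamma+o(1)\bigr)\sqrt{2\Lambda}.
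\label{eq:planted}
\end{equation}

\emph{Step 5: the cost of planting.} We show that the relative entropy $\mathrm{KL}(Q\|P)$ is $o(N\Lambda)$. By symmetry it equals $\E_{Q_S}\ln(n^{-m}\sum_{S'}\mathcal L_{S'})$ for any fixed $S$. At most $n^{m-|J|}$ fuses $S'$ agree with $S$ exactly on $J$. For each of them, the conditional mean of $\mathcal L_{S'}$ given the edges at $S$ is $\mathcal L_{S,J}$. Jensen's inequality, together with $(\sum y_J)^t\le\sum y_J^t$, gives
\begin{equation}
\mathrm{KL}(Q\|P)\le\E_{Q_S}\ln\sum_Jn^{-|J|}\mathcal L_{S,J}\le\frac1t\ln\sum_Jn^{-t|J|}\,\E_P\mathcal L_{S,J}^{1+t}.
\label{eq:KL}
\end{equation}
For a centered variable $X=O(\eta)$ we have $\E(1+X)^{1+t}=1+\frac12t(1+t)\E X^2+O(\eta^3)$. Hence Eq.~(\ref{eq:var}) yields
\begin{equation}
\ln\E_P\mathcal L_{S,J}^{1+t}\le\frac{tN\Lambda}{L}\sum_l\frac{\xi(r(J_l))-\xi(r(J_{l-1}))}{b_l}+o(N\Lambda).
\label{eq:frac}
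\end{equation}

We claim that the sum over $l$ is at most $L|J|/m$. Consider a stage that starts after block $k$, has slope $b$, and contains $ym/L$ positions of $J$. Let $q_{k+y}$ denote the linear interpolation of the $q_l$. Before the stage, $r(J_k)\le q_k$. Since the weights decrease, $r(J_l)$ grows during the stage by at most $q_{k+y}-q_k$. Using the convexity of $\xi$ twice, we see that $\xi(r(J_l))$ grows during the stage by at most
\[
\xi(q_{k+y})-\xi(q_k)\le\Xi_L(k+y)-\Xi_L(k)\le by .
\]
Dividing by $b$ and summing over the stages proves the claim.

The right side of Eq.~(\ref{eq:frac}) is therefore at most $t|J|\ln(1/x)+o(N\Lambda)=t|J|\ln n+o(N\Lambda)$. There are $2^m=e^{o(N\Lambda)}$ sets $J$, so Eq.~(\ref{eq:KL}) gives $\mathrm{KL}(Q\|P)=o(N\Lambda)$.

\emph{Step 6: conclusion.} Changing the edges at one vertex $v\notin R$ changes $W$ by at most $2M/N$. The bounded differences inequality gives $\ln\E_Pe^{y(W-\E_PW)}\le y^2M^2/(2N)$ for all real $y$. By the variational formula for relative entropy,
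\[
\E_QW-\E_PW\le M\sqrt{2\,\mathrm{KL}(Q\|P)/N}=o(\sqrt\Lambda).
\]
The same inequality shows that $W-\E_PW\to0$ in $P$-probability as $N\to\infty$. Since $t$ is arbitrarily small, Eq.~(\ref{eq:planted}) proves the lower bound.
\end{proof}

\section{From the best fuse to the minimum attack}
\label{sec:finish}

Take $x=x_0+c\sqrt{\ln D/D}$ with a constant $c$, and $m=xN$. Expanding $x^{3/2}\sqrt{D/3}$ around $x_0$ gives
\begin{equation}
x\sigma=I+\Bigl(\frac{3c}{2\sqrt2}+o(1)\Bigr)\sqrt{2\Lambda}.
\label{eq:expand}
\end{equation}
Theorem~\ref{thm:main} follows from this identity, Proposition~\ref{prop:grem} and the next lemma. Use part (a) with $c$ slightly above $2\sqrt2\gamma/3$, and part (b) with $c$ slightly below it.

\begin{lemma}
\label{lem:convert}
Fix $\epsilon>0$. For large $D$, whp in both ensembles:
\begin{itemize}
\item[(a)] If $\rho(G)\le1-\kappa-x$, then some fuse $S$ satisfies $I+F(S)\ge x\sigma-\epsilon\eta$.
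\item[(b)] If a fuse $S$ satisfies $I+F(S)\ge x\sigma+\epsilon\eta$, then there is an attack set of relative size $1-\kappa-x+O(D^{-1/2})$. Given $S$, it can be found in randomized polynomial time.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Order the unattacked vertices so that each has fewer than $K$ later neighbors. Let $S$ be the first $m$ and $B$ the next $\kappa N$, and take $\kappa'=\kappa$. The deficit $\kappa D-d_B(u_j)$ is at least the number of later neighbors of $u_j$ in $S$. With $S^a=\{u\in S:w_u\le a\}$, this gives
\[
\mathcal D_S(w)\ge\sum_{\text{edges }uv\subseteq S}\max(w_u,w_v)=\frac12\int_0^1\bigl[e(S,S)-e(S^a,S^a)\bigr]da .
\]
By Lemma~\ref{lem:mix}(b), the right side is within $O(N\sqrt{\ln D})$ of $p\sum_jw_{u_j}(m-j)=m\sigma^2$. Now apply Eq.~(\ref{eq:D}).

(b) The hypothesis controls only one weighted sum of deficits, while almost every fuse vertex needs a sufficient deficit of its own. We bridge the difference by duality. Take $\kappa'=\kappa-(C_0+5)/\sqrt D$, and note that $p(m-j)=Dxw_{u_j}$. The minimax theorem gives
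\begin{equation}
\min_g\sum_{j=1}^m\bigl(d_g(u_j)+p(m-j)-\kappa'D\bigr)_+=\max_{w'\in[0,1]^S}\bigl[Dx\,w'\cdot w-\mathcal D_S(w')\bigr].
\label{eq:LP}
\end{equation}
For $w'\ne0$ put $\sigma'=\sigma(w')$, $w''=(\sigma'/\sigma)w$ and $y=\sigma(w'-w'')/\sigma'$. Then $w''\in[0,2]^S$, $F_S(w'')=F(S)$, and $Dx\,w'\cdot w=N\sigma'x\sigma(1-y^2/2)$. By Eqs.~(\ref{eq:D}) and~(\ref{eq:Flip}),
\[
\mathcal D_S(w')-Dx\,w'\cdot w\ge N\sigma'\Bigl[\epsilon\eta+\tfrac12x\sigma y^2-O(\eta y)-O(\sqrt\delta)\Bigr]-O(N).
\]
Since $x\sigma\ge I/2$, the bracket is at least $\epsilon\eta-O(\eta^2+\sqrt\delta)$, which is positive. So the value of Eq.~(\ref{eq:LP}) is $O(N)$.

Next we round the bulk. Fix the values $d_g(u_1),\dots,d_g(u_m)$ of a minimizer, and choose an extreme point $g$ of the polytope of fractional bulks with these values. Its set $T_0$ of fractional coordinates has size at most $m+1$. Put each $v$ into $B$ independently with probability $g_v$. By Lemma~\ref{lem:mix}(b), $e(S,T_0)=O(N/\delta)$, so
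\[
\E\sum_{u\in S}|d_B(u)-d_g(u)|\le\sum_{u\in S}\sqrt{d_{T_0}(u)}\le\sqrt{m\,e(S,T_0)}=O(N).
\]
With probability at least $1/2$ this error is $O(N)$ and $\bigl||B|-\kappa'N\bigr|\le2\sqrt N$. Fix such a $B$. Then all but $O(N/\sqrt D)$ of the fuse vertices satisfy
\begin{equation}
d_B(u_j)\le\kappa'D-p(m-j)+\sqrt D .
\label{eq:good}
\end{equation}
Keep $B$ and these fuse vertices, and attack everything else. The attack has the required size.

Suppose that the remaining graph has a nonempty $K$-core, and let $S'$ be its part in the fuse. By Lemma~\ref{lem:mix}(a) the core has at least $(\kappa-C_0/\sqrt D)N$ vertices, so $|S'|\ge4N/\sqrt D$. Let $T$ consist of the first $\lceil N/\sqrt D\rceil$ vertices of $S'$. For $u_j\in T$ we have $m-j\ge|S'|-|T|$, so Eq.~(\ref{eq:good}) gives
\[
d_{S'}(u_j)\ge\kappa D-d_B(u_j)\ge p|S'|+(C_0+2)\sqrt D .
\]
Hence $e(T,S')-p|T||S'|\ge(C_0+2)N$. But $\sigma(\mathbf 1_T)=O(D^{1/4})$, so Lemma~\ref{lem:mix}(b) bounds this difference by $(C_0+o(1))N$. This contradiction shows that the core is empty.

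The construction uses only linear programming and a random rounding, which can be repeated until it succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Here $G^0=G$, the function $f(y)=(y-z)_+$ is not clipped, and $\xi$ is given by Eq.~(\ref{eq:xi}) with $\chi=0$. We build a fuse greedily. Use the blocks, stepped weights and sets $R_j$ of Sec.~\ref{sec:grem}. Let $Y_{v,l}$ be the contribution of block $l$ to $Y_v/\sigma$, and put
\[
\psi_{v,l}=\psi_l(Y_{v,1}+\dots+Y_{v,l-1}),\qquad\psi_l(y)=\Prob\bigl(y+\sqrt{1-q_{l-1}}\,Z>z\bigr).
\]
If the $Y_{v,l}$ were Gaussian we would have $\E\psi_{v,l}^2=\xi'(q_{l-1})$, and integration by parts would give
\[
\Var\Bigl[f(Y_v/\sigma)-\sum_l\psi_{v,l}Y_{v,l}\Bigr]=\xi(1)-\sum_l\xi'(q_{l-1})(q_l-q_{l-1}).
\]
The right side tends to $0$ as $L\to\infty$. By (G) and the bounded norms $\|Y_{v,l}\|_*$, both identities hold for the actual variables up to $o(1)$. So (U) gives, uniformly over fuses with $u_j\in R_j$,
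\[
F(S)=\frac1N\sum_l\sum_{v\notin R}\psi_{v,l}Y_{v,l}+O(\epsilon_L\eta),\qquad\frac1N\sum_{v\notin R}\psi_{v,l}^2=\xi'(q_{l-1})+o(1),
\]
where $\epsilon_L\to0$ as $L\to\infty$.

Treat the blocks in order. For each position $j$ in block $l$, choose the vertex $u\in R_j$ that maximizes $\sum_{v\notin R}\psi_{v,l}(p-A_{uv})$. Given the earlier blocks, these sums are i.i.d., with variance $D(\xi'(q_{l-1})+o(1))\ge\kappa^2D/2$. Their Berry--Esseen error is $O(D^{-1/2})=o(1/n)$. So the expected maximum over $R_j$ is at least $(1-o(1))\sqrt{2\ln n}$ standard deviations. Apply the law of large numbers over $j$, and use $\omega_l^2Dx/(L\sigma^2)=q_l-q_{l-1}$. We obtain
\[
F(S)\ge\sqrt{2\Lambda}\,\Bigl[\sum_l\sqrt{\xi'(q_{l-1})(q_l-q_{l-1})/L}-O(\epsilon_L)-o(1)\Bigr].
\]
As $L\to\infty$ the sum tends to $\int_0^1\sqrt{\Xi'}$, which equals $\gamma$ if $\Xi$ is concave.

With $q=1-(1-s)^3$ we have $\Xi'(s)=3(1-q)^{2/3}\xi'(q)$. So $\Xi$ is concave provided that $(1-q)\xi''(q)\le\frac23\xi'(q)$ for all $q$. Now $\xi'(q)\ge\kappa^2$, and
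\[
(1-q)\xi''(q)=\frac1{2\pi}\sqrt{\frac{1-q}{1+q}}\;e^{-z^2/(1+q)} .
\]
If $\kappa\ge1/2$, this is at most $1/(2\pi)<1/6\le\frac23\kappa^2$. If $\kappa<1/2$ and $3I^2\le2\kappa^2$, then $0<z<I/\kappa<1$. The expression is then decreasing in $q$, so it is at most its value $I^2\le\frac23\kappa^2$ at $q=0$. Thus $\Xi$ is concave under the hypothesis. Equation~(\ref{eq:expand}), Lemma~\ref{lem:convert}(b) and Theorem~\ref{thm:main} complete the proof.
\end{proof}

\section{Outlook}

When $K$ is proportional to a large degree, the main gain from optimization comes from preparing a fuse of about $x_0N$ vertices that starts the collapse. The single-layer cycle-tree model puts essentially the same bound on the mean degree of all occupied vertices, and so it cannot represent a fuse. This identifies what is missing from that model in our regime, and confirms that the additional vertex types proposed in Ref.~\cite{Zhou} supply it.

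Our results are asymptotic. The ratio of the third term to the second decays only like $D^{-1/6}\sqrt{\ln D}$, so the expansion should not be used as a numerical prediction for the small degrees simulated in Refs.~\cite{Zhou,ZZ}. We have also not analyzed the message-passing algorithms of those papers, which can do better than the ground states of the models that guide them.

The function $\Xi$ fails to be concave for ER graphs with $\kappa<\kappa_*$, where $\Xi''(0)=9I^2-6\kappa^2>0$. It also fails to be concave for all RR graphs, where $\Xi'(0)=0$. In the continuous random energy model, non-concavity is exactly what separates efficient search from the ground state~\cite{ABM}. We therefore expect an algorithmic gap of order $\sqrt{\ln D/D}$ in these cases, although we have proved no hardness result. Theorems~\ref{thm:main} and~\ref{thm:alg} show that the gap can be no larger.

\end{document}
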